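\documentclass[12pt,draftcls,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\ind}{ind}
\newcommand{\hT}{\hat{\Theta}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Bounding the Gain of a Variable Diffusion Parameter in Consensus over Arbitrary Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
In the continuum limit, the long paths of a consensus network become diffusive bars coupled through a discrete core.
It is known that consensus can be accelerated by letting the diffusion parameter vary along the bars.
Here we ask how much can be gained in this way on a finite undirected network, when the core and the average parameter of each bar are kept fixed.
It is shown that constant parameters equal to $3/2$ times the averages give eigenvalues at least as large as those of any variable design.
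The factor $3/2$ cannot be lowered, even if only the convergence rate is compared.
It is also shown that, at equal averages, a variable parameter raises no eigenvalue by more than an explicit factor $\gamma\approx1.279$.
This is the best constant that holds for all networks and all eigenvalues.
For the convergence rate alone, the best constant is $12/\pi^2\approx1.216$ when every core vertex carries one free tail, with a common length and average.
Over all networks it lies between $1.24$ and $\gamma$, so the symmetric star is not the topology that gains most.
Bounds on the achievable robustness follow.
\end{abstract}

\begin{IEEEkeywords}
Distributed Consensus, Diffusion System, Convergence Rate, Metric Graph, Sturm Comparison
\end{IEEEkeywords}

\section{Introduction}

The speed of a distributed consensus algorithm depends on how the available weight is divided among the edges of the network \cite{SBXD}.
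Long chains of agents can be modelled by partial differential equations \cite{SS}.
This leads to diffusion systems, in which heat equations on bars are coupled at their ends \cite{PPOU}.
The weights along a chain become the diffusion parameter of the bar, and their sum is measured by the spatial average of this parameter.

Jafarizadeh \cite{J} considered a lattice core with one tail attached to each vertex.
He replaced the constant parameter $\hT$ on the tails by the profile $\frac32\hT(1-\xi^2)$, which has the same average.
On the symmetric star, this raises the convergence rate from $\pi^2\hT/4$ to $3\hT$, a gain of $12/\pi^2$, and it also improves the robustness.
For several other cores, the ratio of the variable-parameter rate to the constant-parameter rate is tabulated in \cite{J}.
These comparisons concern one profile and particular topologies.
They suggest the question studied here: \emph{what is the most that a variable diffusion parameter can gain over a constant one, if both the profiles and the network are arbitrary?}

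For a single interval with prescribed boundary conditions, eigenvalue estimates under integral constraints or rearrangements of the coefficients are classical, see Egorov and Kondrat'ev \cite{EK} and Karaa \cite{K}.
A bar inside a network, however, has coupled boundary conditions, which depend on the rest of the network and on the eigenvalue.
Sturm's comparison theorem applies under such conditions, but it needs a pointwise inequality between the coefficients, and an average does not provide one.
Its integral versions, due to Levin \cite{L} and Leighton (see \cite{GW}), involve running integrals or integrals weighted by a solution.
On metric graphs, eigenvalues have been optimized over the edge lengths \cite{BL} and over the mass density \cite{NN}, and compared under changes of the graph \cite{BKKM,RS}.
We know of no earlier sharp comparison between a variable leading coefficient and its averages that is uniform over networks.

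In this paper we prove two such comparisons, both for all eigenvalues and with the core unchanged.
First, a constant parameter with $3/2$ times the average on each bar is never worse than the variable one.
Second, at equal averages, no eigenvalue gains more than the factor
\begin{equation}
\label{eq:gamma}
\gamma=\sup_{0<\kappa<\pi/2}g(\kappa)\approx1.279,
\qquad
g(\kappa)=\frac{3}{\kappa^2}\left(1-\frac{1}{\sqrt{1+3\tan^2\kappa}}\right)^{2}.
\end{equation}
Both constants are optimal.
The constant $3/2$ is already needed for the convergence rate of a network with one bar.
The constant $\gamma$ is approached on cycles made of suitably scaled bars, by an eigenvalue whose index depends on the accuracy.
For the convergence rate at equal averages, we show that the best constant is $12/\pi^2$ on the networks of \cite{J} and that it exceeds $1.24$ in general.
We do not determine its exact value in the general case.

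The proofs use several known tools.
These are test functions of constant slope, which appear as optimal eigenfunctions in \cite{J} and correspond to the dual embeddings of \cite{SBXD}, the counting of eigenvalues by Dirichlet-to-Neumann maps \cite{F}, and the Pr\"ufer angle and Picone's identity from Sturm--Liouville theory \cite{Z}.

Section \ref{sec:model} describes the diffusion system, and Section \ref{sec:main} proves the two comparisons.
The extremal topologies are constructed in Section \ref{sec:sharp}.
Section \ref{sec:tails} treats the lattice core with tails, and Section \ref{sec:conclusion} gives the conclusions.

\section{Diffusion System over an Arbitrary Network}
\label{sec:model}

A \emph{network} consists of a core and a finite nonempty set of bars.
The core has a finite vertex set $\mathcal V$, link weights $w_{ij}=w_{ji}\ge0$ with Laplacian matrix $L_w$, and vertex capacities $\sigma_i\ge0$.
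Each bar $e$ is an interval of length $\ell_e>0$ whose two ends are attached to vertices.
Loops and parallel bars are allowed, and the bars and links together are assumed to form a connected graph.
A free end is a vertex with one bar, no link and zero capacity.
Compact metric graphs are obtained by setting all $w_{ij}$ and $\sigma_i$ to zero.

A \emph{diffusion parameter} is an integrable function $\Theta\ge0$ on the bars whose averages
\begin{equation*}
\hT_e=\frac1{\ell_e}\int_e\Theta(\xi)\dd\xi
\end{equation*}
are positive.
We write $\hT$ for the parameter that equals the constant $\hT_e$ on each bar $e$.
The state $Q$ evolves according to
\begin{subequations}
\label{eq:system}
\begin{gather}
\frac{\partial Q}{\partial t}=\frac{\partial}{\partial\xi}\left(\Theta\frac{\partial Q}{\partial\xi}\right)\quad\text{on each bar},\\
\sigma_i\frac{\mathrm dQ_i}{\mathrm dt}=\sum_{\text{bar ends at }i}\Theta\,\partial_\nu Q+\sum_jw_{ij}(Q_j-Q_i)\quad\text{for}\quad i\in\mathcal V,
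\end{gather}
\end{subequations}
where $\partial_\nu$ is the derivative directed into the bar.

A test function $f$ consists of real vertex values $f_i$ and, on each bar, a Lipschitz function that takes these values at the ends.
Put
\begin{equation*}
E_\Theta(f)=\sum_e\int_e\Theta f'^2\dd\xi+\sum_{\{i,j\}}w_{ij}(f_i-f_j)^2,
\qquad
\|f\|^2=\sum_e\int_ef^2\dd\xi+\sum_i\sigma_if_i^2 .
\end{equation*}
For a quadratic form $q$, let $\ind q$ be the largest dimension of a subspace on which $q$ is negative definite.
We identify a symmetric matrix $M$ with the form $M(z)=z^TMz$.
The eigenvalues of (\ref{eq:system}) are given by the min--max principle,
\begin{equation}
\label{eq:minmax}
\mu_k(\Theta)=\inf\left\{\mu:\ \ind\left(E_\Theta-\mu\|\cdot\|^2\right)\ge k\right\},\qquad k=1,2,\ldots
\end{equation}
We use (\ref{eq:minmax}) as the definition also when $\Theta$ is not bounded away from zero.
Then $\mu_1=0$, and $\mu_2$ is the \emph{convergence rate} to consensus.
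It follows from (\ref{eq:minmax}) that
\begin{equation}
\label{eq:mono}
\mu_k(\Theta)\le\mu_k(\Theta_1)\ \text{ if }\ \Theta\le\Theta_1,
\qquad
\mu_k(s\Theta)\le s\,\mu_k(\Theta)\ \text{ if }\ s\ge1 .
\end{equation}
Whenever two diffusion parameters are compared, the lengths, link weights and capacities are the same for both.

\section{Constant versus Variable Diffusion Parameter}
\label{sec:main}

In this section we first compare the two parameters on one bar, and then pass to the network.
The constants come from the following function of $\beta>0$ and $\kappa\in(0,\pi/2)$:
\begin{equation}
\label{eq:P}
P(\beta,\kappa)=\kappa^2\left(\tfrac13+p+p^2-\tau^2p^3\right),
\qquad \tau=\tan\kappa,\quad p=\frac{\beta}{\kappa\tau}.
\end{equation}

\begin{lemma}
\label{lem:P}
For all $\kappa\in(0,\pi/2)$ we have $P(1,\kappa)\ge2/3$ and $\max_{\beta>0}P(\beta,\kappa)=1/g(\kappa)$.
The supremum in (\ref{eq:gamma}) is attained at a point $\kappa_*\in(1,1.1)$, and $\gamma>1.279$.
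There is a number $\beta_*\in(0.82,0.85)$ such that $P(\beta_*,\kappa)\ge1/\gamma$ for all $\kappa\in(0,\pi/2)$.
\end{lemma}

The proof is in Appendix \ref{app:P}.
In the rest of this section, $(\alpha,\beta)$ is one of the two pairs
\begin{equation}
\label{eq:pairs}
(\alpha,\beta)=\left(\tfrac32,\,1\right)
\qquad\text{or}\qquad
(\alpha,\beta)=(\gamma\beta_*,\,\beta_*).
\end{equation}
Both satisfy $\alpha\ge1\ge\beta$, and $P(\beta,\kappa)\ge\beta/\alpha$ for all $\kappa$.

Consider one bar on which $\Theta$ is bounded below by a positive constant.
For $\mu>0$, define the following forms on Lipschitz functions:
\begin{equation*}
q(f)=\int\left(\Theta f'^2-\mu f^2\right)\dd\xi,
\qquad
\tilde q(f)=\int\left(\alpha\hT f'^2-\beta\mu f^2\right)\dd\xi .
\end{equation*}
We call $\mu$ \emph{regular} if neither $-(\Theta u')'=\mu u$ nor $-\alpha\hT u''=\beta\mu u$ has a nonzero solution vanishing at both ends.
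This excludes only countably many values.
For regular $\mu$ and $z\in\mathbb R^2$, the first equation has a unique solution $u_z$ with end values $z$.
It is Lipschitz, because the flux $\Theta u_z'$ is continuous.
The Dirichlet-to-Neumann matrix $M$ is the symmetric $2\times2$ matrix defined by $M(z)=q(u_z)$.
Integration by parts gives
\begin{equation}
\label{eq:split}
q(u_z+f)=M(z)+q(f)\qquad\text{if $f$ vanishes at both ends.}
\end{equation}
Let $n$ be the index of $q$ on the functions vanishing at both ends, which is the number of Dirichlet eigenvalues below $\mu$.
Define $\tilde M$ and $\tilde n$ from $\tilde q$ in the same way.

\begin{lemma}
\label{lem:bar}
Let $\Theta$ be bounded below by a positive constant and let $\mu>0$ be regular.
For either pair in (\ref{eq:pairs}) we have $n\ge\tilde n$, and $M-\tilde M$ has at most $n-\tilde n$ positive eigenvalues.
\end{lemma}

The proof is in Appendix \ref{app:bar}.
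In words, for every direction in which the variable bar is stiffer at its ends, it has an additional slow mode in its interior.

\begin{theorem}
\label{thm:main}
For every network, every diffusion parameter $\Theta$ and every $k\ge1$,
\begin{subequations}
\label{eq:main}
\begin{gather}
\mu_k(\Theta)\le\mu_k\left(\tfrac32\hT\right),\label{eq:mainA}\\
\mu_k(\Theta)\le\gamma\,\mu_k(\hT).\label{eq:mainB}
\end{gather}
\end{subequations}
\end{theorem}

\begin{proof}
Assume first that $\Theta$ is bounded away from zero, and let $\mu>0$ be regular for every bar.
Let $X$ be a quadratic form in the vertex values, and regard each $M_e$ as a form on $\mathbb R^{\mathcal V}$.
By (\ref{eq:split}),
\begin{equation*}
\ind\Big(X+\sum_eq_e\Big)=\sum_en_e+\ind\Big(X+\sum_eM_e\Big),
\end{equation*}
and the same identity holds with tildes.
By Lemma \ref{lem:bar}, $\sum_eM_e\le\sum_e\tilde M_e$ on a subspace of codimension at most $\sum_e(n_e-\tilde n_e)$.
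Hence
\begin{equation}
\label{eq:index}
\ind\Big(X+\sum_eq_e\Big)\ge\ind\Big(X+\sum_e\tilde q_e\Big).
\end{equation}
Take $X=L_w-\mu\Sigma$, where $\Sigma=\operatorname{diag}(\sigma_i)$.
The form on the left is then $E_\Theta-\mu\|\cdot\|^2$.
For the first pair in (\ref{eq:pairs}), the form on the right is $E_{3\hT/2}-\mu\|\cdot\|^2$.
For the second pair, $X\le\alpha L_w-\beta\mu\Sigma$, so the form on the right is at most $\alpha\big(E_{\hT}-(\mu/\gamma)\|\cdot\|^2\big)$ and has at least the index of this last form.
Regular values are dense, so (\ref{eq:main}) follows from (\ref{eq:minmax}).

For general $\Theta$, apply this result to $\Theta+\epsilon\hT$, use (\ref{eq:mono}), and let $\epsilon\to0$.
\end{proof}

\begin{remark}
No shape is assumed for the profiles.
They may differ from bar to bar and may exceed $\frac32\hT$ by any amount.
The bound (\ref{eq:mainB}) also survives optimization: under any constraints on the link weights and the averages $\hT_e$, the supremum of $\mu_k$ over variable designs is at most $\gamma$ times its supremum over designs that are constant on each bar.
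\end{remark}

\begin{remark}
In (\ref{eq:index}) the form $X$ is arbitrary, and the proof is unchanged if the vertex values are confined to a subspace.
For one bar this gives a Sturm comparison theorem whose hypothesis involves only an average.
Let $\Theta$ be integrable and bounded away from zero, and let $\mu>0$.
Then $-(\Theta u')'$ has at least as many eigenvalues below $\mu$ as $-\frac32\hT u''$, under any common real self-adjoint boundary conditions on the end values and fluxes.
\end{remark}

\subsection*{Robustness of the Diffusion System}

The sensitivity of the system to noise is measured by $H(\Theta)=\big(\frac12\sum_{k\ge2}1/\mu_k(\Theta)\big)^{1/2}$, with smaller values being better \cite{YSL,J}.
Since Theorem \ref{thm:main} covers every eigenvalue, it gives
\begin{equation*}
H(\Theta)\ge H\left(\tfrac32\hT\right),
\qquad
H(\Theta)\ge\gamma^{-1/2}H(\hT)\approx0.884\,H(\hT)
\end{equation*}
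on every network.
We do not claim that these two constants are optimal for $H$.

\section{Extremal Topologies}
\label{sec:sharp}

In this section we show that neither constant in Theorem \ref{thm:main} can be lowered.

\begin{theorem}
\label{thm:sharp}
\begin{enumerate}
\item[(a)] For every $\alpha\in(0,3/2)$, there are a network with one bar and a parameter $\Theta$ such that $\mu_2(\Theta)>\mu_2(\alpha\hT)$.
\item[(b)] For every $\gamma'<\gamma$, there are a network with cycle topology, a parameter $\Theta$ and an index $k\ge2$ such that $\mu_k(\Theta)>\gamma'\mu_k(\hT)$.
\item[(c)] There are a network with one bar and a parameter $\Theta$ such that $\mu_2(\Theta)>1.24\,\mu_2(\hT)$.
\end{enumerate}
In each case $\Theta$ can be taken bounded away from zero.
\end{theorem}

The last assertion follows from (a)--(c) and (\ref{eq:mono}), by replacing $\Theta$ with $\Theta+\epsilon\hT$.
The subsections below prove (a)--(c).

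\subsection{Pinned Vertex and Folded Bar}

Fix a vertex $o$, and let $\mu_k^o$ be defined by (\ref{eq:minmax}) using only test functions with $f_o=0$.
Let $C$ be the sum of all bar lengths and of all capacities other than $\sigma_o$.
For $\sigma_o>0$ and every diffusion parameter,
\begin{equation}
\label{eq:pin}
\mu_k^o\le\mu_{k+1}\le(1+C/\sigma_o)\,\mu_k^o .
\end{equation}
The first inequality holds because pinning is one linear constraint.
For the second, write $f=f_o+f^\circ$ with $f_o$ a constant.
Then $E_\Theta(f)=E_\Theta(f^\circ)$, and the triangle and Cauchy--Schwarz inequalities give $\|f^\circ\|^2\le(1+C/\sigma_o)\|f\|^2$.
It remains to add the constants to a $k$-dimensional space of pinned test functions.
Since $\sigma_o$ may be taken large, it suffices to prove Theorem \ref{thm:sharp} with $\mu_{k-1}^o$ in place of $\mu_k$.

For $m>0$ and $0<d<1$, the \emph{folded bar} is the interval $[-1,1]$ with
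\begin{equation}
\label{eq:fold}
v(\xi)=1+m-|\xi-d|,
\qquad
\Theta(\xi)=\tfrac12\left((1+m)^2-v(\xi)^2\right)\ge0 .
\end{equation}
The flux $\Theta v'$ is continuous, because $\Theta(d)=0$, and $-(\Theta v')'=v$.
Direct calculation gives
\begin{equation}
\label{eq:folddata}
v(\pm1)=m\pm d,\qquad
\Theta(\pm1)=B\mp md,\qquad
\hT=\tfrac13+\tfrac12m(1+d^2),
\end{equation}
where $B=\frac12(1+2m-d^2)$.

Whenever $-(\Theta v')'=v$, put $r=\Theta v'/v$.
Picone's identity reads $\Theta f'^2-f^2=\Theta(f'-fv'/v)^2+(rf^2)'$.
We use it only for piecewise affine $v$ with nonzero slopes.
If $f$ is Lipschitz and vanishes at the zeros of $v$, then $rf^2\to0$ at these zeros, and therefore
\begin{equation}
\label{eq:picone}
\int\left(\Theta f'^2-f^2\right)\dd\xi\ \ge\ \big[rf^2\big]_{\text{left end}}^{\text{right end}} .
\end{equation}

\subsection{One Bar with Two Links}

Take the folded bar with $d=1/\sqrt3$ and large $m$, so that $v>0$.
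Join its ends to $o$ by links of weights $w_\pm=\Theta(\pm1)/v(\pm1)$.
By (\ref{eq:picone}), $\mu_1^o(\Theta)\ge1$.
With $l_\pm=1\mp d$, equation (\ref{eq:folddata}) gives
\begin{equation*}
\hT=\frac{2m+1}{3},\qquad w_\pm=l_\pm+\frac{l_\pm^2}{2m}+O(m^{-2}).
\end{equation*}
Fix $\theta\in(2\alpha/3,1)$, so that $\alpha\hT\le\theta m$ for large $m$.
For the constant parameter $\theta m$ and the test function $f=1-(\xi-d)^2/(2\theta m)$, we obtain
\begin{equation*}
E_{\theta m}(f)-\|f\|^2
=\frac1m\sum_\pm\left(\frac{l_\pm^2}{2}-\frac{l_\pm^3}{3\theta}\right)+O(m^{-2})
=\frac{4}{3m}\left(1-\frac1\theta\right)+O(m^{-2}).
\end{equation*}
This is negative for large $m$.
Thus $\mu_1^o(\alpha\hT)<1\le\mu_1^o(\Theta)$, which proves (a).

\subsection{Cycle of Folded Bars}

Let $\kappa=\kappa_*$ and $\tau=\tan\kappa$.
Fix $\lambda\in(1/\gamma,1)$ and put $\theta=\lambda/\kappa^2$.
By Lemma \ref{lem:P},
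\begin{equation}
\label{eq:theta}
\theta>\tfrac13+m+m^2-\tau^2m^3\qquad\text{for all }m\ge0,
\end{equation}
and $1/3<\theta<1$.
We use the folded bars with
\begin{equation*}
m=m(d)=\frac{2\theta-2/3}{1+d^2},
\end{equation*}
all of which have average $\theta$.
The function $m(d)$ is positive and decreasing, and $m(1)<1$.
So there is a unique $d_0\in(0,1)$ with $m(d_0)=d_0$.
For $d=d_0$ we have $v(-1)=0$ and $r(1)<0$.
For $d_0<d<1$ we have $v(-1)<0<v(1)$, the function $v$ has exactly one zero, and both $r(-1)$ and $r(1)$ are negative.

The solution of $-\theta u''=\lambda u$ with the same end values as $v$ is
\begin{equation}
\label{eq:u}
u(\xi)=m\frac{\cos\kappa\xi}{\cos\kappa}+d\,\frac{\sin\kappa\xi}{\sin\kappa}.
\end{equation}
At the ends $\xi=\pm1$, the ratio of its flux $\theta u'$ to the flux $\Theta v'$ equals
\begin{equation*}
\rho_\pm(d)=\theta\kappa\,\frac{m\tau\mp d/\tau}{B\mp md}.
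\end{equation*}
Cross-multiplication shows that $\rho_+>\rho_-$ if and only if $\tau^2m^2>B$.
Since $mB=\frac13+m+m^2-\theta$, this is exactly (\ref{eq:theta}).
Thus $\rho_+>\rho_-$ on $[d_0,1)$.
The function $\rho_-$ is continuous up to $d=1$, where $\theta=m+\frac13$.
The inequality of arithmetic and geometric means then gives
\begin{equation*}
\rho_-(1)=\frac{\kappa\,(m+\frac13)(m\tau+1/\tau)}{2m}\ge\frac{2\kappa}{\sqrt3}>1 .
\end{equation*}

Start from $d_0$.
As long as $\rho_+(d_j)<1$, use the intermediate value theorem to choose $d_{j+1}\in(d_j,1)$ with
\begin{equation}
\label{eq:match}
\rho_-(d_{j+1})=\rho_+(d_j).
\end{equation}
If this continued forever, the limit $d_\infty$ would satisfy $\rho_-(d_\infty)\le1$.
Hence $d_\infty<1$, and (\ref{eq:match}) would give $\rho_-(d_\infty)=\rho_+(d_\infty)$, which is impossible.
So the process stops at some $J\ge0$ with $\rho_+(d_J)\ge1$.

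Join the bars with parameters $d_0,\ldots,d_J$ end to end, after stretching the $j$-th bar by a factor $s_j>0$.
Stretching by $s$ replaces $\Theta,v,u$ with $s^2\Theta(\xi/s)$, $v(\xi/s)$, $u(\xi/s)$.
It preserves the equations $-(\Theta v')'=v$ and $-(\hT u')'=\lambda u$, it preserves $\rho_\pm$, and it multiplies $r$ by $s$.
The two values of $r$ at each junction are negative, so the $s_j$ can be chosen successively to make them equal.
Next, multiply $u$ and $v$ on each bar by a common nonzero constant, so that $v$ becomes continuous.
Then $u$ and $\Theta v'$ are continuous, and so is $\hT u'$, by (\ref{eq:match}).

Attach the left end of this chain to $o$.
Close the cycle with a link from the right end to $o$, of weight $w=-r>0$, where $r$ is evaluated at the right end.
The function $v$ has $J$ interior zeros.
By (\ref{eq:picone}), $E_\Theta(f)\ge\|f\|^2$ for every pinned $f$ vanishing at these points, so $\mu_{J+1}^o(\Theta)\ge1$.

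The function $u$ vanishes at the left end and changes sign on each of the last $J$ bars.
Cutting at one zero on each of these bars splits $u$ into $J+1$ pinned test functions with non-overlapping supports.
Integration by parts shows that $E_{\hT}-\lambda\|\cdot\|^2$ vanishes on the first $J$ of them.
On the last one it equals $(1-\rho_+(d_J))\,w\,u^2\le0$, with $u$ evaluated at the right end.
Hence $\mu_{J+1}^o(\hT)\le\lambda$.
Since $\lambda$ can be arbitrarily close to $1/\gamma$, this proves (b).

\subsection{One Bar with One Link}

Take the folded bar with $m=d=5/6$, for which $\hT=449/432$ and $r(1)=-7/40$.
Attach its left end to $o$, and link its right end to $o$ with weight $7/40$.
By (\ref{eq:picone}), $\mu_1^o(\Theta)\ge1$.
For $f=\sin(0.88(1+\xi))$,
\begin{equation*}
E_{\hT}(f)-0.88^2\,\hT\|f\|^2=f(1)^2\left(0.88\,\hT\cot1.76+0.175\right)<0,
\end{equation*}
because $0.88\,\hT\cot1.76=-0.1751\ldots$
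Thus $\mu_1^o(\hT)<0.88^2\,\hT<0.805<1/1.24$.
This proves (c) and completes the proof of Theorem \ref{thm:sharp}.

\section{Lattice Core with Path Tails}
\label{sec:tails}

By Theorem \ref{thm:sharp}(c), the gain $12/\pi^2$ of the symmetric star can be exceeded.
In this section we show that this does not happen on the networks of \cite{J}, whatever the core and the profiles are.

\begin{theorem}
\label{thm:tails}
Let the core be a connected weighted graph with at least two vertices and zero capacities.
Attach to each of its vertices one bar of length one with a free end.
If all the bars have the same average $\hT$, then
\begin{equation*}
\mu_2(\Theta)<\frac{12}{\pi^2}\,\mu_2(\hT).
\end{equation*}
On every such core, the constant is approached by scaling the link weights and choosing $\Theta$ suitably.
\end{theorem}

\begin{proof}
Rescale time so that $\hT=1$, and measure $\xi$ from the core.
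Let $h>0$ be the second eigenvalue of the Laplacian of the core graph, with unit eigenvector $\eta$.
Separation of variables gives $\mu_2(\hT)=\kappa^2$, where $\kappa\in(0,\pi/2)$ solves $\kappa\tan\kappa=h$ \cite[Lemma 1]{J}.
For real $a$, the test function equal to $\eta_i(a+\xi)$ on the $i$-th tail is orthogonal to the constants.
Therefore
\begin{equation*}
\mu_2(\Theta)\le\frac{1+ha^2}{a^2+a+1/3}.
\end{equation*}
Put $y=4\kappa^2/\pi^2\in(0,1)$.
We need the right side to be less than $3y$ for some $a$, that is,
\begin{equation*}
(h-3y)a^2-3ya+1-y<0 .
\end{equation*}
If $h\le3y$, any large $a$ works.
Otherwise we need a positive discriminant, which means $h(1-y)<3y-\frac34y^2$.
The partial fraction expansion of the tangent gives $h=\sum_{j\text{ odd}}2y/(j^2-y)$, summed over positive $j$.
Since $\sum_{j\ge3\text{ odd}}1/(j^2-1)=1/4$,
\begin{equation*}
h(1-y)\le2y+\tfrac12y(1-y)<3y-\tfrac34y^2 .
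\end{equation*}

For the last assertion, drop the normalization.
Take $a>0$ and $\Theta=\frac12(1-\xi^2)+a(1-\xi)$ on every tail, and scale the link weights so that $h=\Theta(0)/a$.
Expand a test function of mean zero in the eigenvectors of the core Laplacian.
Each component orthogonal to the constant vector has Rayleigh quotient at least $1$, by (\ref{eq:picone}) with $v=a+\xi$.
The remaining component has quotient at least $3$, by $\Theta\ge\frac12(1-\xi^2)$ and expansion in even Legendre polynomials.
So $\mu_2(\Theta)\ge1$, while $\mu_2(\hT)<\frac{\pi^2}{4}\hT=\frac{\pi^2}{4}\left(\frac13+\frac a2\right)$.
Now let $a\to0$.
\end{proof}

\begin{remark}
The ratios in Tables II and III of \cite{J} reach $1.496$, which is larger than $\gamma$.
There is no conflict, because the variable design in \cite[(17b)]{J} has core weights $3/2$ times those of the constant design in \cite[(3b)]{J}.
Theorem \ref{thm:tails} shows that, with the core unchanged, the profile contributes a factor smaller than $12/\pi^2$.
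\end{remark}

\section{Conclusion}
\label{sec:conclusion}

We have compared variable and constant diffusion parameters on arbitrary finite undirected networks with a fixed core.
Shaping the parameter along the bars never gives larger eigenvalues than raising the constant parameters by one half.
At equal averages, it multiplies no eigenvalue by more than $\gamma\approx1.279$.
The first constant is optimal already for the convergence rate, and the second is optimal for the spectrum as a whole.
For a lattice core with free tails of a common length and average, the best constant for the convergence rate is $12/\pi^2$.

Two questions remain open.
One is the best constant in (\ref{eq:mainB}) for $k=2$ alone, which we have placed in the interval $(1.24,\gamma]$.
The other is the best constant for the robustness.

\appendices

\section{Proof of Lemma \ref{lem:P}}
\label{app:P}

\begin{proof}
Put $x=\kappa^2$ and
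\begin{equation*}
c=\kappa\cot\kappa=1-\sum_{j\ge1}b_jx^j,\qquad b_j=\frac{2\zeta(2j)}{\pi^{2j}} .
\end{equation*}
Here $b_1,\ldots,b_5$ are $\frac13,\frac1{45},\frac2{945},\frac1{4725},\frac2{93555}$.
We have $b_4/b_3=1/10$, and $b_{j+1}/b_j\ge1/(\pi^2\zeta(8))>1/10$ for $j\ge4$.
As a function of $x\in[0,\pi^2/4]$, $c$ is concave, with value $0$ and derivative $-1/2$ at the right end.
Equation (\ref{eq:P}) can be written as
\begin{equation}
\label{eq:Pc}
P(\beta,\kappa)=\frac x3+\beta c+\frac{\beta^2c\,(c-\beta)}{x}.
\end{equation}

\emph{The case $\beta=1$.}
The function $\delta=(1-c)/x$ is convex in $x$, with end values $1/3$ and $4/\pi^2$.
Comparison with its chord gives $\delta\le1/3+0.03x$.
Therefore
\begin{equation*}
P(1,\kappa)=1-\delta+x\left(\tfrac13-\delta(1-\delta)\right)\ge1-\delta+\frac{x}{12}\ge\frac23 .
\end{equation*}

\emph{The maximum over $\beta$.}
The cubic in (\ref{eq:P}) is largest on $p>0$ when $3\tau^2p^2=1+2p$, that is, at $p=1/(\sqrt{1+3\tau^2}-1)$.
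Its value there is $(1+p)^2/3$.
This gives $\max_\beta P=1/g(\kappa)$.
The maximizer $\beta(\kappa)$ is the positive root of $3\beta^2=2\beta c+x$.

\emph{A critical point.}
We have $g(1)=1.2768\ldots$, $g(\pi/3)=1.2790\ldots$ and $g(1.1)<1.2785$.
Hence the maximum of $g$ on $[1,1.1]$ exceeds $1.279$ and is attained at an interior point $\kappa_*$.
Put $\beta_*=\beta(\kappa_*)$.
Differentiating $P(\beta(\kappa),\kappa)=1/g(\kappa)$ shows that $\partial_\kappa P(\beta_*,\kappa_*)=0$.
For fixed $\beta\le1$, the quantity $2\beta c+x$ increases with $x$, because $\mathrm dc/\mathrm dx\ge-1/2$.
Moreover,
\begin{equation*}
3(0.82)^2<1.64\cot1+1=2.053\ldots,\qquad
3(0.85)^2>1.87\cot1.1+1.21=2.161\ldots
\end{equation*}
It follows that $0.82<\beta_*<0.85$.

\emph{The critical point is a saddle point.}
Fix $\beta=\beta_*$.
Using $c^2/x=\cot^2\kappa=-1-(\cot\kappa)'$ in (\ref{eq:Pc}), we get $P=\beta^2(1-\beta)/x+\sum_{j\ge0}a_jx^j$, where
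\begin{equation*}
a_1=\frac{1-\beta}{3}+\frac{3\beta^2+\beta^3}{45},
\qquad
a_j=-\beta b_j\left(1-\big((2j+1)\beta+\beta^2\big)\frac{b_{j+1}}{b_j}\right)\quad\text{for }j\ge2 .
\end{equation*}
The coefficient $a_1$ decreases with $\beta\in[0,1]$, so $a_1>0.111$.
For $j\ge2$, use $\beta>0.82$ inside the bracket and $\beta<0.85$ outside it.
This gives
\begin{equation*}
a_2>-0.0104,\quad a_3>-0.00065,\quad a_4>-0.000036,\quad a_5>-10^{-6},\quad a_j>0\ \text{ for }j\ge6 .
\end{equation*}
Since $x<2.5$,
\begin{equation*}
\frac1x\frac{\partial}{\partial x}\left(x^2\frac{\partial P}{\partial x}\right)
=\sum_{j\ge1}j(j+1)a_jx^{j-1}
>0.222-0.156-0.049-0.012-0.002>0 .
\end{equation*}
Thus $x^2\partial_xP$ is increasing, and its zero $x=\kappa_*^2$ is the global minimum point of $P(\beta_*,\cdot)$.
For every $\kappa\in(0,\pi/2)$ we conclude that
\begin{equation*}
1/g(\kappa)\ge P(\beta_*,\kappa)\ge P(\beta_*,\kappa_*)=1/g(\kappa_*).
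\end{equation*}
So $\gamma=g(\kappa_*)$, and the lemma follows.
\end{proof}

\section{Proof of Lemma \ref{lem:bar}}
\label{app:bar}

By rescaling $\xi$ and multiplying both forms by one positive constant, we may assume that the bar is $[-1,1]$ and that $\mu=1$.
Put $\omega=\beta/\alpha$, which equals $2/3$ or $1/\gamma$, so $\omega<0.782$.
Define $\kappa>0$ by $\hT=\omega/\kappa^2$.
The equation belonging to $\tilde q$ is then $-u''=\kappa^2u$, and regularity excludes $\kappa=\pi/2$.

\subsection{The Case $\kappa<\pi/2$}

Here $\tilde n=0$.
Write $z=(m-d,m+d)$ with real $m$ and $d$, and let $\tau$ and $p$ be as in (\ref{eq:P}).
The solution with end values $z$ is given by formula (\ref{eq:u}), from which
\begin{equation*}
\tfrac12\tilde M(z)=p\,(d^2-\tau^2m^2).
\end{equation*}
Define a function $v_z$ with end values $z$ by
\begin{equation*}
v_z(\xi)=
\begin{cases}
m+d\,\xi & \text{if } |m|\le p|d|,\\
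m+s-|s\xi-d|,\ \text{ where } s=m/p, & \text{if } m\ge p|d|,\\
-v_{-z}(\xi) & \text{if } m\le-p|d|.
\end{cases}
\end{equation*}
The formulas agree where the regions meet, so $z\mapsto v_z$ is odd and continuous in the uniform norm.
Since $|v_z'|$ is constant, $q(v_z)$ depends on $\Theta$ only through $\hT$.
We claim that
\begin{equation}
\label{eq:claim}
q(v_z)\le\tilde M(z)\qquad\text{for all }z .
\end{equation}

In the second region, $\frac12\int v_z^2\dd\xi=m^2+ms+s^2/3-pd^2$, so Lemma \ref{lem:P} gives
\begin{equation*}
\tfrac12\big(q(v_z)-\tilde M(z)\big)=\frac{s^2}{\kappa^2}\big(\omega-P(\beta,\kappa)\big)\le0 .
\end{equation*}
The third region follows by symmetry.
In the first region,
\begin{equation*}
\tfrac12\big(q(v_z)-\tilde M(z)\big)=\frac{d^2}{\kappa^2}\left(\omega-\frac{\kappa^2}{3}-\beta\kappa\cot\kappa\right)+(p\tau^2-1)m^2 .
\end{equation*}
This is affine in $m^2\in[0,p^2d^2]$, and it has just been shown to be nonpositive at $m^2=p^2d^2$.
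It is also nonpositive at $m=0$.
Indeed, $\kappa^2/3+\beta\kappa\cot\kappa$ is concave in $\kappa^2\in[0,\pi^2/4]$, and its end values $\beta$ and $\pi^2/12$ both exceed $\omega$.
This proves (\ref{eq:claim}).

Put $f_z=v_z-u_z$, which vanishes at both ends.
By (\ref{eq:split}) and (\ref{eq:claim}), $M(z)+q(f_z)\le\tilde M(z)$.
If $n=0$, then $q(f_z)\ge0$ for all $z$, and so $M\le\tilde M$.
If $n=1$, let $\psi$ be the first Dirichlet eigenfunction of the variable bar.
The function $z\mapsto\int f_z\psi\dd\xi$ is odd and continuous, so it vanishes at some point $z$ of the unit circle.
There $q(f_z)\ge0$, and hence $M-\tilde M$ is not positive definite.
If $n\ge2$, there is nothing to prove.

\subsection{The Case $\kappa>\pi/2$}

We first compare Pr\"ufer angles, and then deduce the statement about $M-\tilde M$.
For a nonzero solution $u$ of either equation, let $F$ be its flux, $\Theta u'$ or $\alpha\hT u'$.
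Write $u=R\cos\phi$ and $F=-(\beta/\kappa)R\sin\phi$, with $R>0$ and $\phi$ continuous.
The angle $\phi$ of the variable bar and the angle $\tilde\phi$ of the constant bar satisfy
\begin{equation}
\label{eq:prufer}
\phi'=\frac{\kappa}{\beta}\cos^2\phi+\frac{\beta}{\kappa\Theta}\sin^2\phi,
\qquad
\tilde\phi'=\kappa .
\end{equation}

\emph{Step 1: a weight on the angles.}
Let $A^2=2.4$.
With $t=|\tan\phi|$, define
\begin{equation*}
Z=\sqrt{A^2+\beta^2t^2}-\beta t,\qquad
Y=A^2-Z^2=2\beta tZ,
\end{equation*}
\begin{equation*}
W(\phi)=\beta Z^2(1+t^2)=\beta(A^2-Y)+\frac{Y^2}{4\beta}.
\end{equation*}
The function $W$ extends to a positive, continuous, even and $\pi$-periodic function.
As $\phi$ runs over $[0,\pi/2]$, $Y$ increases from $0$ to $A^2$, and $t=Y/(2\beta\sqrt{A^2-Y})$ is convex in $Y$.
Using $Z$ as the variable of integration,
\begin{equation*}
\int_0^{\pi/2}W\dd\phi=\int_0^A\frac{A^2+Z^2}{2}\dd Z=\frac23A^3 .
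\end{equation*}
We claim that
\begin{equation}
\label{eq:W}
\int_IW\dd\phi<(A^2-\omega)\,|I|\qquad\text{for every interval $I$ with }|I|\ge\pi .
\end{equation}

Let $\omega_0=2/3$ for the first pair in (\ref{eq:pairs}) and $\omega_0=0.782$ for the second, so that $\omega\le\omega_0$.
Put
\begin{equation*}
G=A^2-\omega_0-W,\qquad S=\int_0^{\pi/2}G\dd\phi=(A^2-\omega_0)\frac\pi2-\frac23A^3 .
\end{equation*}
The function $G$ is concave in $Y$, so on $[0,\pi/2]$ it can be negative only on an initial and a final segment.
Let $e_0$ and $e_1$ be the integrals of $|G|$ over these two segments.
Suppose that $G>0$ at $Y=Y_0$, and let $t_0$ be the corresponding value of $t$.
Let $G_0<0$ be the value of $G$ at $Y=0$.
For $Y\le Y_0$, concavity of $G$ and convexity of $t$ give
\begin{equation*}
G\ge G_0(1-Y/Y_0)\ge G_0(1-t/t_0).
\end{equation*}
Since $\mathrm d\phi\le\mathrm dt$, we get $e_0\le|G_0|t_0/2$.

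For the first pair, $S>0.24$ and $G=Y-Y^2/4-2/3$ is positive on $[0.96,2.4]$.
With $Y_0=0.96$ we have $t_0=0.4$, so $e_0\le2/15$ and $e_1=0$.

For the second pair, $S>0.0628$.
The function
\begin{equation*}
G=1.618-\beta(2.4-Y)-\frac{Y^2}{4\beta}
\end{equation*}
is concave in each of $Y$ and $\beta$.
It exceeds $0.001$ at the four corners of the rectangle $0.64\le Y\le2.15$, $0.82\le\beta\le0.85$, so it is positive on this rectangle.
With $Y_0=0.64$ we have $|G_0|\le0.422$ and $t_0<0.295$, which gives $e_0<0.0623$.
For $Y\ge2.15$ we have $t>2.5$, so the final segment has length less than $0.4$.
On it $G\ge1.618-1.44/0.82>-0.139$, which gives $e_1<0.056$.

In both cases $e_0<S$ and $e_1<S$.
On $[0,\pi/2]$, the primitive of $G$ starting from either end first decreases, then increases, and finally decreases to $S>0$, where some of these stages may be absent.
So the integral of $G$ is greater than $-S$ on any subinterval that shares an end with $[0,\pi/2]$.
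On any other subinterval it is at least $-e_0-e_1>-2S$.
By symmetry, the same holds between any two consecutive multiples of $\pi/2$.
Splitting at these multiples shows that the integral of $G$ over an arbitrary interval is greater than $-2S$.
An interval of length at least $\pi$ consists of a full period, which contributes $2S$, and one further interval.
Its integral is therefore positive, which proves (\ref{eq:W}).

\emph{Step 2: the variable bar turns further.}
Put $T=\kappa^2\Theta$, whose average is $\omega$.
By (\ref{eq:prufer}), almost everywhere on the bar,
\begin{equation*}
\frac{W(\phi)\,\phi'}{\kappa}=Z^2+\frac{(\beta tZ)^2}{T}\ge Z^2+2\beta tZ-T=A^2-T .
\end{equation*}
Integration over $[-1,1]$ gives $\int_{\phi(-1)}^{\phi(1)}W\dd\phi\ge2\kappa(A^2-\omega)$.
Since $2\kappa>\pi$, we may apply (\ref{eq:W}) to $I=[\phi(-1),\phi(-1)+2\kappa]$.
As $W>0$, it follows that
\begin{equation}
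\label{eq:angle}
\phi(1)>\tilde\phi(1)\qquad\text{whenever}\qquad\phi(-1)=\tilde\phi(-1).
\end{equation}

\emph{Step 3: separated boundary conditions.}
Let $D=\operatorname{diag}(h_-,h_+)$ be a real diagonal form in the end values.
We use the Sturm oscillation theorem \cite[Ch.~4]{Z} for the conditions $F(-1)=h_-u(-1)$ and $F(1)=-h_+u(1)$.
It states that, if $\phi(-1)=-\arctan(\kappa h_-/\beta)$, then $\ind(q+D)$ is the number of integers $j\ge0$ with
\begin{equation*}
\arctan(\kappa h_+/\beta)+j\pi<\phi(1).
\end{equation*}
The same holds for $\tilde q$ and $\tilde\phi$.
Thus (\ref{eq:angle}) and (\ref{eq:split}) give
\begin{equation}
\label{eq:sep}
n+\ind(M+D)\ge\tilde n+\ind(\tilde M+D)\qquad\text{for every diagonal }D .
\end{equation}
Taking $D$ large and positive yields $n\ge\tilde n$.

\emph{Step 4: coupled boundary conditions.}
Let $u$ solve the variable equation with $u(-1)=0$ and $F(-1)=1$.
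It has $n$ zeros in $(-1,1)$, and integration by parts gives $M_{12}=-1/u(1)$.
So $M_{12}$ has sign $(-1)^{n+1}$, and likewise $\tilde M_{12}$ has sign $(-1)^{\tilde n+1}$.

Suppose that $n=\tilde n$, and take $z$ with $z_1z_2\ne0$.
A symmetric $2\times2$ matrix $K$ with $Kz=0$ satisfies
\begin{equation*}
K(y)=-K_{12}\,z_1z_2\,(y_1/z_1-y_2/z_2)^2\qquad\text{for all }y\in\mathbb R^2 .
\end{equation*}
If $M_{12}z_1z_2<0$, choose the diagonal matrix $D$ with $(M+D)z=0$.
Then $M+D\ge0$, so $\tilde M+D\ge0$ by (\ref{eq:sep}), and hence $M(z)\le\tilde M(z)$.
Otherwise $\tilde M_{12}z_1z_2>0$, and we choose $D$ with $(\tilde M+D)z=0$.
Then $\tilde M+D\le0$.
Applying (\ref{eq:sep}) to $D-\operatorname{diag}(\epsilon,\epsilon)$ and letting $\epsilon\downarrow0$ gives $M+D\le0$, so again $M(z)\le\tilde M(z)$.
By continuity in $z$, $M\le\tilde M$.

Suppose next that $n=\tilde n+1$ and that $M-\tilde M$ is positive definite.
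The off-diagonal entries have opposite signs, so the open segment between $\tilde M$ and $M$ contains a diagonal matrix $-D$.
Then $M+D$ is positive definite and $\tilde M+D$ is negative definite.
Now (\ref{eq:sep}) gives $n\ge\tilde n+2$, a contradiction.
So $M-\tilde M$ has at most one positive eigenvalue.

If $n\ge\tilde n+2$, there is nothing to prove.
\hfill$\square$

\end{document}
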